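\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Local}{\mathsf{Local}}
\newcommand{\Link}{\mathsf{Link}}
\newcommand{\Sum}{\mathsf{Sum}}
\newcommand{\Pipe}{\mathsf{Pipe}}

\title{How the tail index of wireless interference sets the speed of distributed optimization: near-tight bounds under fast Rayleigh fading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
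Heavy-tailed communication noise in distributed optimization is usually motivated by wireless networks, whose aggregate interference is $\alpha$-stable. When the interferers are the optimizing agents themselves, this noise carries information. We determine how fast such a network can optimize. In our model, $N$ agents occupy known random positions and share a channel with power-law path loss, independent fast Rayleigh fading, thermal noise and a peak power constraint. They minimize a sum of heterogeneous smooth strongly convex costs on $\mathbb R^M$. For a fixed condition number and a small fixed accuracy, we find the optimal number of channel uses up to factors $N^{o(1)}$ and powers of $\log M$. The result covers every $\alpha\in(0,2)$, every $M$, and all power levels from the extended to the dense regime. It exhibits two phase transitions. In the plane, with unit power, fixed $M$ and unknown fading, the optimal time is $N^{o(1)}$ for $\alpha\ge4/3$, $N^{4/\alpha-3+o(1)}$ for $8/7<\alpha<4/3$, and $N^{1/2+o(1)}$ for $\alpha\le8/7$. Methods that listen only to neighbors need order $N^{1/2}$ throughout. The lower bound applies to all protocols, with arbitrary coding and unlimited local computation. The upper bound is attained by a gradient method whose agents pool bounded nonlinear statistics of what they receive. It tolerates additional i.i.d.\ noise with no moment or symmetry condition.
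\end{abstract}

\section{Introduction}

We study networks of agents that minimize the sum of their private convex costs by communicating over a noisy medium. Vukovic, Jakovetic, Bajovic and Kar~\cite{VJBK} introduced this problem with heavy-tailed communication noise. In their model, agents exchange iterates along the edges of a fixed graph, and each message is corrupted by independent symmetric noise that may have infinite variance. They place a bounded nonlinearity in the consensus step and bound the distance to the solution in the mean squared error (MSE) sense. Their motivation is that interference in a densely deployed wireless network follows a stable law~\cite{WPS}.

This motivation raises a question that a graph model cannot answer: \emph{how fast can a wireless network optimize, given the tail index $\alpha$ of its interference?} On a graph, information moves one hop per iteration. The diameter is therefore a lower bound on the running time, whatever the noise law (cf.~\cite{Scaman}). In the physical network, however, the stable noise is the superposition of the signals of all other transmitters. If these transmitters take part in the optimization, the noise contains very weak messages from very many distant agents. It is not evident whether these messages can be used, or how to limit their usefulness for every conceivable protocol.

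We answer the question in the standard fast Rayleigh fading model, with known positions and synchronous time slots. Let $N$ agents be spread at unit density in $\mathbb R^d$, with peak power $P\in[1,N^{2/\alpha}]$. Set $q=2$ if receivers do not know the fading and $q=1$ if they do, and let
\begin{equation}\label{eq:beta}
\beta=q\Big(\frac2\alpha-1\Big)-1 .
\end{equation}
For $\beta>0$, put $V=P^{q/\beta}$ and $\chi=\min\{\beta,1/d\}$. Define
\begin{equation}\label{eq:W}
W=\begin{cases} M, & \beta\le0,\\[2pt] M+M^{1/d}\Big(\dfrac{N}{VM}\Big)^{\chi}, & \beta>0.\end{cases}
\end{equation}
Theorem~\ref{thm:main} shows that, for a fixed condition number and a small fixed relative MSE, $W$ slots are necessary and sufficient to solve a smooth strongly convex problem in $\mathbb R^M$, up to factors $N^{o(1)}$ and powers of $\log M$. When $P=1$ and $\beta>0$, the gap is polylogarithmic.

Thus the critical tail index is $4/3$ without channel knowledge and $1$ with it. At or above this index, the size of the network costs only a factor $N^{o(1)}$. Below it, at unit power and fixed $M$, the time is polynomial in $N$, and its exponent reaches that of the diameter only at a second transition, $\beta=1/d$. Even past the second transition, additional power buys polynomially more speed than the neighbor graph suggests (Example~\ref{ex:dense}).

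The algorithm lets a whole cube of agents send the same bit to an adjacent cube. Each receiver applies a bounded nonlinearity and obtains a slightly biased vote. The votes are added up recursively, by the same mechanism at smaller scales. For the lower bound, we split the channel into independent noisy gates, one for each dyadic cube and slot. We then bound the information that can cross a strip of the network in a short time. Small gates almost never line up to cross the strip, and large gates have little total capacity.

We now compare with earlier work. Heavy-tailed link noise has also been studied for distributed estimation~\cite{JVBSK,BJKV} and federated learning~\cite{ZL}, and gradient tracking under finite-variance link noise is analyzed in~\cite{ZSL}. In these works the noise is exogenous. We borrow the use of a bounded receiver nonlinearity from~\cite{VJBK,JVBSK}. Our model differs from theirs, since our agents may encode their messages and the interference depends on what they send. Michelusi~\cite{Mich1,Mich2} uses superposition and energy detection for decentralized gradient descent without channel knowledge; those papers analyze particular algorithms.

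The closest work on wireless averaging is that of Nokleby, Bajwa, Calderbank and Aazhang~\cite{NBCA}, who average over a dyadic hierarchy of cooperating transmitters. They use a threshold model of connectivity with adjustable power. With random phases their transmit power grows with the cluster size, and their general lower bound on time is a constant. Recursive cooperation at both ends of a link is due to \"Ozg\"ur, L\'ev\^eque and Tse~\cite{OLT}, who study throughput with known channels. See~\cite{OJTL} for general power levels and~\cite{OL} for achievable delays. The speed of a single packet under a signal-to-interference threshold rule is studied in~\cite{IV}. The exponent $q=2$ reflects the known quadratic behavior of noncoherent channels with non-peaky inputs at low signal-to-noise ratio~\cite{MG}.

Our converse builds on the information percolation method of Evans and Schulman~\cite{ES} and Polyanskiy and Wu~\cite{PW}. Lower bounds on computation time over point-to-point noisy links appear in~\cite{ASD,XR}. Our path counting is in the spirit of greedy lattice animals~\cite{CGGK}. Similar sequences of regimes, with other mechanisms, occur in long-range first-passage percolation~\cite{CD} and in quantum systems with power-law interactions~\cite{Tran}. To our knowledge, the law~\eqref{eq:W} is new, as are the strip inequality (Lemma~\ref{lem:strip}) and the matching protocol.

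\textbf{Paper organization.} Section~\ref{sec:model} sets up the model, and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:analysis} proves both bounds. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_\infty$ for the maximum norm. The circular complex Gaussian law with variance $s$ is $\CN(0,s)$. Mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats. Throughout, $\ell=\ln N$. Positive constants $c,C$ may change from line to line. They depend only on $d$, $\alpha$ and the two noise laws introduced below, and $N$ is assumed to exceed a constant of the same kind.

\section{Problem model and assumptions}\label{sec:model}

Agent $i\in\{1,\dots,N\}$ knows a function $f_i:\mathbb R^M\to\mathbb R$. Every agent must estimate
\[
\bx^\star=\arg\min_{\bx\in\mathbb R^M}\sum_{i=1}^N f_i(\bx).
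\]

\begin{assumption}[\textbf{Network model}]\label{as:net}
Let $d\ge1$ and $R=N^{1/d}$. The positions $\bz_1,\dots,\bz_N$ are independent and uniform in $[0,R)^d$. They are static and known to all agents.
\end{assumption}

\begin{assumption}[\textbf{Local costs}]\label{as:cost}
Each $f_i$ is of class $C^2$, satisfies $\mu\mathbf I\preceq\nabla^2f_i\preceq L\mathbf I$, and has a minimizer of norm at most $D$. The numbers $0<\mu\le L$ and $D>0$ are known but arbitrary. We write $\kappa=L/\mu$.
\end{assumption}

\begin{assumption}[\textbf{Channel}]\label{as:chan}
Let $\alpha\in(0,2)$, $\eta=2d/\alpha$ and $1\le P\le N^{2/\alpha}$. In slot $t=1,2,\dots$, agent $j$ sends $s_j^t\in\mathbb C$ with $|s_j^t|^2\le P$, and agent $i$ receives
\begin{equation}\label{eq:channel}
y_i^t=\sum_{j\ne i}h_{ij}^ts_j^t+w_i^t+\xi_i^t .
\end{equation}
Here $h_{ij}^t\sim\CN(0,\|\bz_i-\bz_j\|^{-\eta})$, the thermal noise is $w_i^t\sim\CN(0,\sigma^2)$ with $\sigma>0$, and the external noise $\xi_i^t$ has an arbitrary fixed law on $\mathbb C$. Given the positions, all these variables are independent.
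\end{assumption}

The term $\xi_i^t$ may vanish, or it may be an exogenous heavy-tailed noise as in~\cite{VJBK}. The choice $P=1$ gives an extended network. After rescaling space, $P=N^{2/\alpha}=R^\eta$ gives a dense network of unit-power agents in a unit cube.

The parameter $\alpha$ is the tail index of the interference, by a classical computation~\cite{WPS}. Place a receiver at the center and let all agents send symbols of modulus one. Averaged over positions, the characteristic function of the received sum converges, as $N\to\infty$, to
\[
\exp\Big(-\int_{\mathbb R^d}\big(1-e^{-|\omega|^2\|\bz\|^{-\eta}/4}\big)\,d\bz\Big)=e^{-c|\omega|^{\alpha}}.
\]
The heavy tail comes from nearby transmitters, whereas our protocol gains its speed from distant ones. The single power law in Assumption~\ref{as:chan} ties the two together.

A \emph{protocol} specifies each symbol $s_i^t$, and a final estimate $\bx_i^T$ after $T$ slots, as measurable functions of what agent $i$ knows at that time. This consists of $f_i$, the positions and model parameters, private or shared random seeds, and the symbols received so far. We call this the \emph{blind} model and set $q=2$. In the \emph{informed} model, where $q=1$, agent $i$ also receives $(h_{ij}^t)_{j\ne i}$ together with $y_i^t$.

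For given positions, let $T^\star(\epsilon)$ be the least $T$ for which some protocol achieves
\begin{equation}\label{eq:goal}
\frac1N\sum_{i=1}^N\E\|\bx_i^T-\bx^\star\|^2\le\epsilon D^2
\end{equation}
for all costs satisfying Assumption~\ref{as:cost}. We will use that $\beta>-1$ and
\begin{equation}\label{eq:identity}
q(\eta-d)=d(1+\beta).
\end{equation}

\section{Proposed algorithm}\label{sec:alg}

The algorithm is projected gradient descent on top of a routine for summing vectors. Its schedule is fixed in advance, and no agent has to send and listen simultaneously.

\textbf{Cubes.} Let $K$ be the largest integer with $N2^{-dK}\ge40\ell$. For $k=0,\dots,K$, partition $[0,R)^d$ into \emph{level-$k$ cubes} of side $r_k=2^{k-K}R$ and volume $v_k=r_k^d$. Then $1\le r_0\le v_0\le C\ell$ and $K+1\le2\ell$. If $\beta>0$, let $k_*$ be the largest $k\le K$ with $v_k\le V$, or $0$ if there is none.

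The cube $r_k(\bn+[0,1)^d)$ has \emph{label} $\bn\in\mathbb Z^d$ and \emph{color} $\bn\bmod J$, where $J\ge4$ is a large constant integer. We identify a cube with its set of agents. Two cubes of the same level are \emph{adjacent} if they share a face. A cube \emph{holds} a value if all its agents know it. A \emph{word} is an integer of $C\ell$ bits.

\textbf{Frames.} In a frame of power $p\le P$, a set $\mathcal A$ of agents sends a common bit $b\in\{\pm1\}$, and a listening agent $i$ computes $U\in[-1,1]$.
\begin{itemize}
\item In the blind model a frame has four slots. Each sender transmits $\sqrt p\,(1,1,0,0)$ if $b=1$ and $\sqrt p\,(0,0,1,1)$ if $b=-1$. From its observations $y^1,\dots,y^4$, the listener computes
\[
U=e^{-|y^3-y^4|^2}-e^{-|y^1-y^2|^2}.
\]
\item In the informed model a frame has one slot. Each sender transmits $\sqrt p\,b$. The listener computes $U=\operatorname{sign}\operatorname{Re}(\overline Gy)$, where $G=\sqrt p\sum_{j\in\mathcal A}h_{ij}$.
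\end{itemize}
The listener then draws a \emph{vote} in $\{\pm1\}$ with mean $U$, using fresh private randomness.

\textbf{Basic routines.} The following routines run throughout the network in parallel. The constant $C_1$ is large.
\begin{itemize}
\item $\Local$ delivers one bit from every agent to the other agents of its level-$0$ cube. The colors take turns, and within each active cube the agents take turns. An agent sends its bit in $\lceil C_1\ell^2r_0^{q\eta}\rceil$ frames of power $1$. Each listener decides by the sign of the sum of its votes.

\item $\Sum_m$ takes an integer of $O(\ell)$ bits from every agent and makes each level-$m$ cube hold the sum over its agents. The level-$0$ sums are found by repeated calls to $\Local$. Then, for $j=0,\dots,m-1$, the level-$j$ cubes with a common parent exchange and add their current words along each of the $d$ axes in turn. These exchanges use $\Link_j$.

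\item $\Link_k$ assumes that each level-$k$ cube holds one bit for each adjacent cube, and makes the adjacent cube hold that bit. It uses a pooling level $m(k)\in\{0,\dots,k\}$, chosen in the proof of Lemma~\ref{lem:link}. The $2d$ directions are treated one at a time. For each direction the colors take turns, and all agents of an active cube send its bit in
\begin{equation}\label{eq:nk}
n_k=\Big\lceil C_1\ell^2\,\frac{1+P^{-q}v_k^{1+\beta}}{v_{m(k)}}\Big\rceil
\end{equation}
frames of power $\min\{P,r_k^{\eta-d}\}$. Each agent of the receiving cube adds up its votes. After the last color, the network runs $\Sum_{m(k)}$ on these totals. Each agent decides by the sign of the result.
\end{itemize}
The recursion is well founded, because $\Link_k$ calls $\Link_j$ only for $j<m(k)\le k$.

\textbf{Vector summation.} Suppose each agent has a vector in $\{0,1\}^M$, with $M\le N$. For $k\le k'$, the routine $\Pipe(k,k')$ makes each level-$k'$ cube hold the sum of its vectors. It first calls $\Sum_k$ once per coordinate. In each level-$k'$ cube, it then takes a spanning tree of the grid of level-$k$ cubes, of depth at most $d2^{k'-k}$. The coordinates are added toward the root and sent back, in pipelined fashion. This takes $C(M+2^{k'-k})$ rounds of word exchanges through $\Link_k$.

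If $\beta\ge1/d$, we run $\Pipe(k_*,K)$ and are done. Otherwise let $a=\min\{K,\lceil d^{-1}\log_2M\rceil\}$ and run $\Pipe(0,a)$. If $a=K$, we are again done.

If $a<K$, pad the vectors with zeros and index their coordinates by $\bc\in(\mathbb Z/2^a\mathbb Z)^d$. The \emph{type} of a cube is its label modulo $2^a$. Every level-$(k+a)$ cube contains exactly one level-$k$ cube of each type. We establish the following property for $k=0,\dots,K-a$:
\begin{quote}
$(\mathrm I_k)$ Each level-$k$ cube of type $\bc$ holds the sum of coordinate $\bc$ over its level-$(k+a)$ ancestor.
\end{quote}
Property $(\mathrm I_0)$ already holds. Assume $(\mathrm I_k)$, and consider a cube of level $k+a+1$. For each $\bc$, it contains $2^d$ level-$k$ cubes of type $\bc$. It also contains one level-$(k+1)$ cube of type $\bc$, which has $2^d$ children. Matching the former cubes to these children, for all $\bc$, defines a permutation of a grid of side $2^{a+1}$.

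Every permutation of a $d$-dimensional grid of side $n$ can be realized by at most $(2d-1)n$ rounds of disjoint swaps of adjacent vertices~\cite{ACG}. We move the words in this way through $\Link_k$. Children of a common parent then add their words as in $\Sum$, which gives $(\mathrm I_{k+1})$.

At level $K-a$, each cube holds the network-wide total of the coordinate given by its type. Applying the inverse permutations in reverse order passes this property down to level $0$. A last pipelined pass over the trees of $\Pipe(0,a)$ gives every agent all the totals.

\textbf{Gradient iteration.} Let $\Lambda=\ln(NM\kappa/\epsilon)$, and let $\Pi$ be the projection onto the ball $\|\bx\|\le\kappa D$. Starting from $\bx_i(0)=\mathbf 0$, each agent performs $\lceil\kappa\ln(4\kappa/\sqrt\epsilon)\rceil$ steps of
\begin{equation}\label{eq:gd}
\bx_i(n+1)=\Pi\Big(\bx_i(n)-\frac1L\,\widehat{\mathbf g}_i(n)\Big).
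\end{equation}
To form $\widehat{\mathbf g}_i(n)$, every agent $j$ rounds the coordinates of $\nabla f_j(\bx_j(n))$ to multiples of $\mu D\sqrt\epsilon/(4\sqrt M)$. On the ball, $\|\nabla f_j\|\le2L\kappa D$. After a common shift, the rounded coordinates are therefore described by nonnegative integers of $C\Lambda$ bits.

Each binary digit position gives a vector in $\{0,1\}^M$, which we cut into $\lceil M/N\rceil$ pieces of length at most $N$. Each piece is summed $\lceil C_2\Lambda\rceil$ times, with $C_2$ a large constant, and every agent keeps the most frequent result. From these results agent $i$ assembles $\widehat{\mathbf g}_i(n)$, its copy of the average of the rounded gradients.

\section{Convergence analysis}\label{sec:analysis}

Subsection~\ref{sub:prelim} collects three auxiliary facts. Subsection~\ref{sub:time} bounds the error probability and duration of vector summation. Subsection~\ref{sub:main} states the main theorem, develops the converse, and completes the proof.

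\subsection{Preliminaries and auxiliary results}\label{sub:prelim}

Call the positions \emph{regular} if every level-$k$ cube contains between $v_k/2$ and $2v_k$ agents, for every $k$, and any two agents are at distance at least $N^{-3}$.

\begin{lemma}\label{lem:regular}
The positions are regular with probability at least $1-1/N$.
\end{lemma}
\begin{proof}
It suffices to check the counts at level $0$. By the Chernoff bounds, a given cube fails with probability at most $e^{-v_0/8}+e^{-v_0/3}\le2N^{-5}$. There are at most $N$ cubes. A given pair of agents is closer than $N^{-3}$ with probability at most $2^dN^{-3d-1}$. The total failure probability is at most $2N^{-4}+2^dN^{-2}$.
\end{proof}

From now on we fix regular positions. The next lemma shows that a vote is biased toward the correct bit, whatever the law of $\xi$.

\begin{lemma}\label{lem:bias}
Suppose that, in a frame of power $p$, the agents in $\mathcal A$ send $b$, the agents in a disjoint set $\mathcal A'$ send arbitrary fixed bits, and all others are silent. For a silent agent $i$, let
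\[
S=p\sum_{j\in\mathcal A}\|\bz_i-\bz_j\|^{-\eta},\qquad S'=p\sum_{j\in\mathcal A'}\|\bz_i-\bz_j\|^{-\eta}.
\]
If $S\ge s$ and $S'\le s/2$ for some $s\in(0,1]$, then $\E[bU]\ge c\,s^{q/2}$.
\end{lemma}
\begin{proof}
\emph{Blind model.} Identify $\mathbb C$ with $\mathbb R^2$. Let $\omega\sim\mathcal N(0,2\mathbf I_2)$, so that $e^{-|y|^2}=\E e^{\mathrm i\langle\omega,y\rangle}$, and let $\psi$ be the characteristic function of $\xi$. If $y,y'$ are the observations in two slots with the same total received power $x$, then
\[
\E e^{-|y-y'|^2}=\varphi(x):=\E\big[|\psi(\omega)|^2e^{-(x+\sigma^2)|\omega|^2/2}\big].
\]
The function $\varphi$ is decreasing and convex. Also $\varphi'(1)<0$, because $\psi$ is continuous and $\psi(0)=1$. The received power is at least $s$ in the two slots used by $\mathcal A$, and at most $s/2$ in the other two. Hence $\E[bU]\ge\varphi(s/2)-\varphi(s)\ge|\varphi'(1)|s/2$.

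\emph{Informed model.} Write $y=bG+Z$, where $Z$ is independent of $G\sim\CN(0,S)$. Then $bU=\operatorname{sign}(|G|+Z')$ with $Z'=b\operatorname{Re}(Z\overline G/|G|)$. The phase of $G$ is uniform and independent of $(|G|,Z)$. So $Z'$ is symmetric and independent of $|G|$, and
\[
\E[bU]=\Prob(|Z'|<|G|)\ge e^{-1}\,\Prob(|Z'|\le\sqrt s).
\]
Given the phase and $\xi$, the variable $Z'$ is Gaussian. Its variance lies in $[\sigma^2/2,(\sigma^2+1)/2]$ and its mean has modulus at most $|\xi|$. With probability at least $1/2$, $|\xi|$ does not exceed its median, and then the conditional density of $Z'$ is at least $c$ on $[-1,1]$. Thus $\Prob(|Z'|\le\sqrt s)\ge c\sqrt s$.
\end{proof}

The converse needs a known form of the strong data processing inequality; see~\cite{PW,OP}. The \emph{diameter} of a channel is $\Delta=\sup_{x,x'}\mathrm{KL}(P_{Y|X=x}\|P_{Y|X=x'})$.

\begin{lemma}\label{lem:sdpi}
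Let $B$ take finitely many values, and let $B\to X\to Y$ be a Markov chain whose second channel has diameter $\Delta$. Then $I(B;Y)\le\Delta$ and $I(B;Y)\le\min\{1,2\Delta\}\,I(B;X)$.
\end{lemma}
\begin{proof}
Convexity of relative entropy gives $I(B;Y)\le I(X;Y)\le\Delta$. By~\cite[Theorems 3 and 4]{PW}, which hold on general alphabets, $I(B;Y)\le\varrho\,I(B;X)$, where $\varrho\le1$ is the largest squared maximal correlation of $X$ and $Y$ over all input laws. That is, $\varrho$ is the supremum of $\operatorname{Var}(\E[u(Y)\mid X])$ over input laws and functions $u$ with $\E u(Y)=0$ and $\E u(Y)^2=1$.

Fix two inputs $x,x'$, and let $p_x,p_{x'}$ be their output densities with respect to a common measure. Since $\int(\sqrt{p_x}-\sqrt{p_{x'}})^2\le\Delta$, the Cauchy--Schwarz inequality gives
\[
\Big(\int u\,(p_x-p_{x'})\Big)^2\le\Delta\int u^2(\sqrt{p_x}+\sqrt{p_{x'}})^2\le2\Delta\int u^2(p_x+p_{x'}).
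\]
Averaging over independent $x,x'$ and dividing by two yields $\varrho\le2\Delta$.
\end{proof}

\subsection{Reliability and running time}\label{sub:time}

Define the overhead
\begin{equation}\label{eq:AN}
A_N=\begin{cases}
\ell^{C}, & \beta>0\text{ and }P=1,\\
\exp\big(C\sqrt{\ell\ln\ell}\big), & \beta=0,\\
\exp\big(C(\ln\ell)^2\big), & \text{otherwise.}
\end{cases}
\end{equation}
In all cases $A_N=N^{o(1)}$, and enlarging $C$ absorbs any fixed power of $\ell$.

In the \emph{ideal execution}, each decision in $\Local$ or $\Link$ is replaced by the correct bit as soon as it is made. The real and ideal executions coincide until the first wrong decision.

\begin{lemma}\label{lem:decision}
For sufficiently large constants $J$ and $C_1$, each decision in the ideal execution is wrong with probability at most $e^{-\ell^2}$.
\end{lemma}
\begin{proof}
Consider frames of power $p$ at level $k$. Put $\nu=1$ for $\Local$ and $\nu=v_k/2$ for $\Link_k$. A listener has at least $\nu$ intended senders, all within distance $2\sqrt d\,r_k$. Hence $S\ge s:=p\nu(2\sqrt d\,r_k)^{-\eta}$, and our choice of $p$ ensures $s\le1$.

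Every other active cube has at most $4\nu$ senders. Its label differs from that of the intended cube by $J\bn$ for some $\bn\ne\mathbf 0$. Its distance from the listener is therefore at least $(J\|\bn\|_\infty-2)r_k\ge J\|\bn\|_\infty r_k/2$, and
\[
S'\le4p\nu\,(Jr_k/2)^{-\eta}\sum_{\bn\ne\mathbf 0}\|\bn\|_\infty^{-\eta}.
\]
The series converges because $\eta>d$, so $S'\le s/2$ for a large constant $J$.

Given the past, the votes of different listeners and frames are independent. By Lemma~\ref{lem:bias} and Hoeffding's inequality, a decision based on $n$ votes is wrong with probability at most $\exp(-cns^q)$. In $\Local$ we have $s^{-q}\le Cr_0^{q\eta}$. In $\Link_k$ we have $n\ge n_kv_{m(k)}/2$, and $s^{-q}\le C(1+P^{-q}v_k^{1+\beta})$ by~\eqref{eq:identity}. In both cases $cns^q\ge\ell^2$ when $C_1$ is large.
\end{proof}

\begin{lemma}\label{lem:link}
Let $\tau_k$ be the duration of $\Link_k$. The pooling levels can be chosen so that $\tau_k\le A_N$ if $\beta\le0$, and $\tau_k\le A_N\big(1+(v_k/V)^\beta\big)$ if $\beta>0$.
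\end{lemma}
\begin{proof}
The routine $\Local$ takes at most $\ell^C$ slots. Since $n_k\le N^C$, all sums of votes fit in a word, so $\Sum_m$ takes at most $\ell^C+C\ell\sum_{j<m}\tau_j$ slots. By~\eqref{eq:nk}, for some $\lambda=\ell^C$,
\begin{equation}\label{eq:rec}
\tau_k\le\lambda\Big(1+\frac{P^{-q}v_k^{1+\beta}}{v_{m(k)}}+\max_{j<m(k)}\tau_j\Big),
\end{equation}
where an empty maximum is zero. In particular $\tau_0\le\ell^C$.

The \emph{depth} of $k$ is the greatest length of a sequence $k=k_1,k_2,\dots$ of levels with $k_{i+1}<m(k_i)$. Suppose the fraction in~\eqref{eq:rec} is at most $F\ge1$ at all levels up to $k$, and $k$ has depth $n$. Induction on $n$ gives
\begin{equation}\label{eq:depth}
\tau_k\le2F(2\lambda)^n .
\end{equation}

\emph{Case $\beta<0$.} Take $m(k)=\lceil(1+\beta)k\rceil\le k$. The fraction is at most $v_0^\beta\le1$. Since $j<m(k)$ implies $j<(1+\beta)k$, the depth is at most $C\ln\ell$. Apply~\eqref{eq:depth}.

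\emph{Case $\beta=0$.} Take $m(k)=\max\{k-k_0,0\}$ with $k_0=\lceil\sqrt{\ell\ln\ell}\rceil$. Apply~\eqref{eq:depth} with $F=2^{dk_0}$ and $n\le K/k_0+1$.

\emph{Case $\beta>0$.} The fraction equals $x_k2^{d(k-m(k))}$, where $x_k=(v_k/V)^\beta$. We first show that $\tau_*:=\max_{k\le k_*}\tau_k\le A_N$. This is clear if $k_*=0$, which covers $P=1$. If $k_*\ge1$, then $x_k\le2^{-d\beta(k_*-k)}$ for $k\le k_*$, and we take
\[
m(k)=\max\{k-\lfloor\beta(k_*-k)\rfloor,0\}.
\]
The fraction is at most $1$, and $j<m(k)$ implies $k_*-j>(1+\beta)(k_*-k)$. So the depth is at most $C\ln\ell$, and~\eqref{eq:depth} applies.

For $k>k_*$ we have $x_k\ge1$. Let $k_0$ be the least integer with $2^{d\beta k_0}\ge2\lambda$, so that $2^{dk_0}\le\ell^C$. Take $m(k)=\max\{k-k_0,k_*\}$, and put $F'=2\lambda(1+2^{dk_0}+\tau_*)$. We show $\tau_k\le F'x_k$ by induction. Every $j<m(k)$ satisfies $j\le k_*$ or $j<k-k_0$, so $\tau_j\le\tau_*+F'x_k/(2\lambda)$. Then~\eqref{eq:rec} gives
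\[
\tau_k\le\lambda(1+2^{dk_0}x_k+\tau_*)+F'x_k/2\le F'x_k .
\]
Since $F'\le A_N$, the proof is complete.
\end{proof}

\begin{lemma}\label{lem:vector}
For $M\le N$, vector summation takes at most $A_NW$ slots. For any inputs, with probability at least $3/4$, all agents obtain the exact sum.
\end{lemma}
\begin{proof}
Suppose $\beta\ge1/d$. Since $v_{k_*}\le\max\{V,v_0\}$, Lemma~\ref{lem:link} shows that $\Sum_{k_*}$ and $\Link_{k_*}$ take at most $A_N$ slots. The definition of $k_*$ gives $2^{K-k_*}\le1+2(N/V)^{1/d}$. The total time is at most $A_N(M+(N/V)^{1/d})=A_NW$.

Suppose $\beta<1/d$. Then $2^a\le2M^{1/d}$, so the two pipelined passes take at most $\ell^CM$ slots. If $a<K$, the remaining steps use at most $C\ell\,2^a$ calls to $\Link_k$ for each $k<K-a$. For these levels $v_k\le N2^{-da}\le N/M$. Lemma~\ref{lem:link} again bounds the total by $A_NW$.

For $M\le N$ we have $W\le2N$, so the routine lasts at most $N^2$ slots and involves at most $N^3$ decisions. By Lemma~\ref{lem:decision}, it fails with probability at most $N^3e^{-\ell^2}\le1/4$.
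\end{proof}

\subsection{Main result}\label{sub:main}

\begin{theorem}[Optimal number of slots]\label{thm:main}
Let Assumptions~\ref{as:net}--\ref{as:chan} hold, in the blind or the informed model, and let $N$ be sufficiently large. With probability at least $1-1/N$ over the positions, for all $M\ge1$, $1\le P\le N^{2/\alpha}$, $0<\mu\le L$, $D>0$ and $0<\epsilon\le2^{-11}$,
\[
\frac{W}{(\ln N)^{C}}\;\le\;T^\star(\epsilon)\;\le\;A_N\,\kappa\,\ln^3\!\Big(\frac{NM\kappa}{\epsilon}\Big)\,W .
\]
Here $W$ is given by~\eqref{eq:W} and $A_N=N^{o(1)}$ by~\eqref{eq:AN}. The upper bound is attained by algorithm~\eqref{eq:gd}.
\end{theorem}

The law of the external noise affects only constants, while the tail index of the network's own interference determines the exponent. The lower bound uses quadratic costs, so it also applies to average consensus. In the informed model it remains valid if every agent knows all fading coefficients in advance. We do not claim that the dependence on $\kappa$ and $\epsilon$ is optimal.

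To prepare the lower bound, fix any protocol. Let $\cH(u)$ be the set of agents whose first position coordinate is at least $u$. Draw $B$ uniformly from $\{\pm1\}^M$, and set
\begin{equation}\label{eq:hard}
f_i(\bx)=\frac\mu2\|\bx\|^2\ \ \text{for } i\in\cH(R/4),\qquad
f_i(\bx)=\frac\mu2\Big\|\bx-\frac{D}{\sqrt M}B\Big\|^2\ \ \text{otherwise.}
\end{equation}
Let $\Omega$ consist of all random seeds, all $\xi_i^t$ and, in the informed model, all $h_{ij}^t$. It is independent of $B$.

We split the channel by distance. For a level-$k$ cube $Q$, let $Q^*$ be the union of the level-$k$ cubes whose labels differ from that of $Q$ by at most one in each coordinate. The \emph{level} of an ordered pair $(i,j)$ of distinct agents is the least $k$ such that $j\in Q^*$, where $Q$ is the level-$k$ cube containing $i$. A pair of level $k\ge1$ is at distance at least $r_k/2$.

Write $w_i^t$ as a sum of $K+1$ independent variables $w_{i,k}^t\sim\CN(0,\sigma_0^2)$, where $\sigma_0^2=\sigma^2/(K+1)$, and put
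\[
y_{i,k}^t=\sum_{j:\ (i,j)\text{ has level }k}h_{ij}^ts_j^t+w_{i,k}^t,
\qquad\text{so that}\qquad y_i^t=\xi_i^t+\sum_{k=0}^Ky_{i,k}^t .
\]
A \emph{gate} is a triple $g=(t,k,Q)$, where $Q$ is a level-$k$ cube. Its input is $X_g=(s_j^t)_{j\in Q^*}$ and its output is $Y_g=(y_{i,k}^t)_{i\in Q}$. Distinct gates use disjoint sets of fading and noise variables. Let $\Delta_g$ be the diameter of the channel $X_g\to Y_g$ given $\Omega$. For $\beta>0$, put
\[
r_*=V^{1/d}\ge1,\qquad \gamma=d\chi=\min\{d\beta,1\}.
\]

\begin{lemma}\label{lem:gate}
Let $\beta>0$. The variables $\Delta_g$ are independent, and $\E\Delta_g\le C\ell^2(r_*/r_k)^{d\beta}$ for every gate of level $k\ge1$.
\end{lemma}
\begin{proof}
In the blind model $\Delta_g$ is deterministic. Given the input, the at most $2v_k$ outputs are independent centered circular Gaussians, with variances between $\sigma_0^2$ and $\sigma_0^2+CPr_k^{d-\eta}$. The two relative entropies between $\CN(0,x)$ and $\CN(0,x')$ add up to $(x-x')^2/(xx')$. Hence $\Delta_g\le Cv_k(Pr_k^{d-\eta}/\sigma_0^2)^2$.

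In the informed model $\Delta_g$ is a function of the gate's own fading matrix $\mathbf H_g$, which gives independence. The relative entropy between the outputs for inputs $x,x'$ is $\|\mathbf H_g(x-x')\|^2/\sigma_0^2$, and $\|x-x'\|^2\le CPv_k$. A matrix with at most $n$ rows and columns, whose entries are independent centered Gaussians of variance at most $s$, has expected squared norm at most $Cns$ (apply~\cite[Theorem 4.4.5]{Ver} to the real and imaginary parts). Thus $\E\|\mathbf H_g\|^2\le Cr_k^{d-\eta}$ and $\E\Delta_g\le Cv_kPr_k^{d-\eta}/\sigma_0^2$.

In both models, $\E\Delta_g\le C\ell^2P^qr_k^{d-q(\eta-d)}$. Now use~\eqref{eq:identity} and $P^q=r_*^{d\beta}$.
\end{proof}

For a set $S$ of agents, let $\cF_t(S)$ consist of the costs $f_i$ and the variables $y_{i,k}^{s}$ with $i\in S$, $s\le t$ and $0\le k\le K$. The next lemma is the main step of the converse.

\begin{lemma}[Information crossing a strip]\label{lem:strip}
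Let $\beta>0$ and $0<\rho\le R$. Let $T_1$ be an integer with
\[
1\le T_1\le(\rho/r_*)^\gamma\,\ell^{-(3d+8)}.
\]
Then, for all $u\in\mathbb R$ and integers $t\ge0$,
\[
I\big(B;\cF_{t+T_1}(\cH(u+\rho))\mid\Omega\big)\le I\big(B;\cF_t(\cH(u))\mid\Omega\big)+\frac1\ell\Big(\frac R\rho\Big)^{d-1}+\frac M{N^2}.
\]
\end{lemma}
\begin{proof}
Call a gate \emph{short} if $r_k\le\rho/\ell^3$, and \emph{long} otherwise. The hypothesis implies $\rho\ge r_*\ell^{3d+8}$, so long gates have $k\ge1$ and $r_k\ge r_*$. A long gate $(s,k,Q)$ is \emph{charged} if $Q$ contains an agent of $\cH(u)$ and $Q^*$ contains an agent outside $\cH(u+\rho)$. Let $\Gamma_s$ be the sum of $\Delta_g$ over the charged gates of slot $s$.

Put $p_g=1$ at level $0$ and $p_g=\min\{1,2\Delta_g\}$ at other levels. Given $\Omega$, declare each short gate \emph{open} with probability $p_g$, independently of everything else. By Lemma~\ref{lem:gate}, after averaging over $\Omega$ the gates are still open independently, and
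\begin{equation}\label{eq:open}
\Prob(g\text{ is open})\le C\ell^2(r_*/r_k)^\gamma .
\end{equation}
Indeed, the right side exceeds one if $k=0$ or $r_k\le r_*$, and otherwise we use $\gamma\le d\beta$.

\emph{Step 1: backward exploration.} In this step we condition on the value of $\Omega$. Let $g=(s,k,Q)$, and let $\cG$ consist of $\cF_{s-1}(S)$ for some set $S$, together with the outputs of some other gates of slot $s$. Given $\cG$, the chain $B\to X_g\to Y_g$ is Markov and its second channel is unchanged. Also, $X_g$ is a function of $\cF_{s-1}(Q^*)$. Lemma~\ref{lem:sdpi} and the chain rule give
\begin{align}
I(B;\cG,Y_g)&\le I(B;\cG)+\Delta_g,\label{eq:pay}\\
I(B;\cG,Y_g)&\le(1-p_g)\,I(B;\cG)+p_g\,I\big(B;\cG,\cF_{s-1}(Q^*)\big).\label{eq:perc}
\end{align}
Inequality~\eqref{eq:perc} is the basic step of~\cite{ES,PW}.

For $S\supseteq\cH(u+\rho)$, define $\Phi_s(S)=I(B;\cF_s(S))$ if $S\subseteq\cH(u)$, and $\Phi_s(S)=M$ otherwise. In both cases $I(B;\cF_s(S))\le\Phi_s(S)$. Let $S'$ be obtained from $S$ by adding $Q^*$ for every open short gate $(s,k,Q)$ with $Q\cap S\ne\emptyset$. We claim that
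\begin{equation}\label{eq:step}
\Phi_s(S)\le\E\,\Phi_{s-1}(S')+\Gamma_s ,
\end{equation}
where the expectation is over the open gates of slot $s$.

If $S\not\subseteq\cH(u)$, this is immediate. Otherwise, note that $\cF_s(S)$ is determined by $\cF_{s-1}(S)$ and the outputs of the gates of slot $s$ whose cubes meet $S$. Remove these outputs one at a time. For a charged gate use~\eqref{eq:pay}. For any other long gate we have $Q^*\subseteq\cH(u+\rho)\subseteq S$, so~\eqref{eq:perc} removes its output at no cost. For the short gates, successive applications of~\eqref{eq:perc} produce the average over $S'$. This proves~\eqref{eq:step}.

Iterate~\eqref{eq:step} from $s=t+T_1$ down to $s=t+1$, starting with $S=\cH(u+\rho)$. Say that the exploration \emph{escapes} if its final set is not contained in $\cH(u)$. Averaging over $\Omega$, we obtain
\begin{equation}\label{eq:explore}
I\big(B;\cF_{t+T_1}(\cH(u+\rho))\mid\Omega\big)\le I\big(B;\cF_t(\cH(u))\mid\Omega\big)+\sum_{s=t+1}^{t+T_1}\E\Gamma_s+M\,\Prob(\text{escape}).
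\end{equation}

\emph{Step 2: charged gates.} In one slot, the number of charged gates of level $k$ is at most
\[
(\rho/r_k+3)(R/r_k)^{d-1}\le4\ell^{3d}(R/\rho)^{d-1}.
\]
Each has $\E\Delta_g\le C\ell^2(r_*/r_k)^\gamma\le C\ell^5(r_*/\rho)^\gamma$, and there are at most $2\ell$ levels. The sum in~\eqref{eq:explore} is therefore at most
\[
C\ell^{3d+6}\,T_1(r_*/\rho)^\gamma(R/\rho)^{d-1}\le\ell^{-1}(R/\rho)^{d-1}.
\]

\emph{Step 3: escape.} If the exploration escapes, there are agents $i_0,i_1,\dots$ leading from $\cH(u+\rho)$ to the complement of $\cH(u)$, and open short gates $(s_m,k_m,Q_m)$ with $s_1>s_2>\cdots$, such that $i_{m-1}\in Q_m$ and $i_m\in Q_m^*$. The $m$th step has length at most $2r_{k_m}$ in the maximum norm. Hence $\sum_mr_{k_m}\ge\rho/2$.

Stop the path when this sum first reaches $\rho/2$. The sum is then at most $\rho$, and the path has length at most $2\rho$. By the pigeonhole principle, some level $k$ occurs at least
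\[
n=\Big\lceil\frac{\rho}{4\ell r_k}\Big\rceil\ge\frac{\ell^2}4
\]
times. The labels $\bn_1,\dots,\bn_n$ of the first $n$ gates of that level satisfy
\[
\sum_{m<n}\|\bn_{m+1}-\bn_m\|_\infty\le\frac{2\rho}{r_k}+n\le9\ell n .
\]
There are at most $N$ choices for $\bn_1$. The number of such label sequences is thus at most
\[
Ne^{9n}\Big(\sum_{\bn\in\mathbb Z^d}e^{-\|\bn\|_\infty/\ell}\Big)^{n}\le N(C\ell^d)^n .
\]
The slots can be chosen in at most $\binom{T_1}n\le(eT_1/n)^n$ ways. The $n$ gates are distinct, so by~\eqref{eq:open} the probability that some such sequence is entirely open is at most
\[
N\Big(C\ell^{d}\cdot\frac{T_1\ell r_k}{\rho}\cdot\ell^2\Big(\frac{r_*}{r_k}\Big)^\gamma\Big)^n
\le N\Big(C\ell^{d+3}\,T_1\Big(\frac{r_*}\rho\Big)^\gamma\Big)^n\le Ne^{-n}.
\]
The first inequality uses $r_k\le\rho$ and $\gamma\le1$. Summing over levels gives $\Prob(\text{escape})\le2\ell Ne^{-\ell^2/4}\le N^{-2}$. Substitution in~\eqref{eq:explore} completes the proof.
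\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:regular}, it suffices to treat regular positions.

\emph{Upper bound.} Algorithm~\eqref{eq:gd} performs at most $C\kappa\Lambda$ steps. Each involves $C\Lambda$ digit positions and $C\Lambda$ repetitions. By Lemma~\ref{lem:vector}, one repetition for one digit position takes at most $A_NW$ slots. For $M>N$ this holds because each of the $\lceil M/N\rceil$ pieces takes at most $2A_NN$ slots. The total duration is at most $A_N\kappa\Lambda^3W$.

At most $C\kappa\Lambda^2M$ pieces are summed. By Lemma~\ref{lem:vector} and Hoeffding's inequality, a large $C_2$ ensures that all retained sums are correct at all agents, except with probability $\epsilon/(8\kappa^2)$.

Since $\|\nabla f_i(\mathbf 0)\|\le LD$ for all $i$, strong convexity gives $\|\bx^\star\|\le\kappa D$, so $\Pi\bx^\star=\bx^\star$. When all sums are correct, the agents share a common iterate $\bx(n)$, and the gradient error has norm at most $\mu D\sqrt\epsilon/4$. Therefore
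\[
\|\bx(n+1)-\bx^\star\|\le\Big(1-\frac1\kappa\Big)\|\bx(n)-\bx^\star\|+\frac{D\sqrt\epsilon}{4\kappa}.
\]
After the prescribed number $n$ of steps, the error is at most $e^{-n/\kappa}\kappa D+D\sqrt\epsilon/4\le D\sqrt\epsilon/2$. In every case it is at most $2\kappa D$. Each agent thus has MSE at most $\epsilon D^2/4+\epsilon D^2/2$, which proves~\eqref{eq:goal}.

\emph{Lower bound: reduction to information.} Use the costs~\eqref{eq:hard}. Each outer quarter of the box is a union of level-$0$ cubes and contains at least $N/8$ agents. In particular $\bx^\star=\vartheta DB/\sqrt M$ for a deterministic $\vartheta\ge1/8$. We claim that~\eqref{eq:goal} fails whenever
\begin{equation}\label{eq:smallinfo}
I(B;y_i^1,\dots,y_i^T\mid\Omega)\le M/4\qquad\text{for all }i\in\cH(3R/4).
\end{equation}

For such an agent, $\bx_i^T$ is a function of $O=(\Omega,y_i^1,\dots,y_i^T)$. Let $\widehat B=\E[B\mid O]$. Pinsker's inequality and the independence of the coordinates of $B$ give
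\[
\E\|\widehat B\|^2\le2\sum_{m=1}^MI(B_m;O)\le2I(B;O)\le M/2 .
\]
So $\E\|B-\widehat B\|^2\ge M/2$, and $\E\|\bx_i^T-\bx^\star\|^2\ge D^2/128$. Averaged over agents and over $B$, the MSE is at least $2^{-10}D^2$. Hence~\eqref{eq:goal} fails for some value of $B$.

\emph{The term $M$.} By the Cauchy--Schwarz inequality and regularity, the signal term in~\eqref{eq:channel} has second moment at most $PN^{2+3\eta}$. The noise $w_i^t$ is independent of this term, of $B$, of $\Omega$ and of the past, jointly. The Gaussian maximum entropy bound gives
\[
I(B;y_i^t\mid y_i^1,\dots,y_i^{t-1},\Omega)\le\ln\big(1+PN^{2+3\eta}/\sigma^2\big)\le C\ell .
\]
So~\eqref{eq:smallinfo} holds for $T\le cM/\ell$, and
\begin{equation}\label{eq:dim}
T^\star(\epsilon)\ge cM/\ell .
\end{equation}
This proves the lower bound if $\beta\le0$ or $M\ge N$, since then $W\le2M$.

\emph{The second term.} Let $\beta>0$ and $M<N$. Set
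\[
n=\lceil M^{1/d}\rceil,\qquad\rho=\frac R{2n},\qquad T_1=\big\lfloor(\rho/r_*)^\gamma\ell^{-(3d+8)}\big\rfloor .
\]
Since $n\le2M^{1/d}$, we have $(\rho/r_*)^\gamma\ge\frac14\big(N/(VM)\big)^\chi$. If $T_1=0$, then $W\le5\ell^{3d+8}M$, and~\eqref{eq:dim} suffices.

Otherwise apply Lemma~\ref{lem:strip} with $u=R/4+m\rho$ and $t=mT_1$, for $m=0,\dots,n-1$. Initially $I(B;\cF_0(\cH(R/4))\mid\Omega)=0$, so
\[
I\big(B;\cF_{nT_1}(\cH(3R/4))\mid\Omega\big)\le\frac{n(2n)^{d-1}}\ell+\frac{nM}{N^2}\le\frac{4^dM}\ell+\frac{2M}N\le\frac M4 .
\]
Given $\Omega$, the collection on the left determines the observations of every agent in $\cH(3R/4)$. A shorter protocol can be padded with silent slots, so~\eqref{eq:smallinfo} holds for all $T\le nT_1$. Consequently
\[
T^\star(\epsilon)>nT_1\ge\frac{M^{1/d}}{8\,\ell^{3d+8}}\Big(\frac N{VM}\Big)^{\chi}.
\]
Together with~\eqref{eq:dim}, this proves the lower bound.
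\end{proof}

\section{Examples}\label{sec:examples}

The examples specialize Theorem~\ref{thm:main} to the plane, where $\eta=4/\alpha$, with $\kappa$ and $\epsilon$ fixed. For comparison, consider a method that listens only to neighbors whose mean received power exceeds a fixed threshold, and models everything else as exogenous noise. Its links have length $O(P^{1/\eta})$. On the costs~\eqref{eq:hard}, it needs at least order $\sqrt N/P^{1/\eta}$ iterations, because no information about $B$ reaches $\cH(3R/4)$ earlier. This applies in particular to the method of~\cite{VJBK} on such a graph.

\begin{example}[Two phase transitions]
Let $P=1$ and let $M$ be fixed. Up to factors $N^{o(1)}$, the optimal time is as follows.
\begin{center}
\begin{tabular}{c|c||c|c}
\multicolumn{2}{c||}{Blind receivers}&\multicolumn{2}{c}{Informed receivers}\\ \hline
$4/3\le\alpha<2$ & $1$ & $1\le\alpha<2$ & $1$\\
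$8/7<\alpha<4/3$ & $N^{4/\alpha-3}$ & $4/5<\alpha<1$ & $N^{2/\alpha-2}$\\
$0<\alpha\le8/7$ & $N^{1/2}$ & $0<\alpha\le4/5$ & $N^{1/2}$
\end{tabular}
\end{center}
The blind transitions occur at path loss exponents $3$ and $3.5$. Both lie in the range $\alpha>1$, where the stable law has the finite first moment assumed in~\cite{VJBK}. For $1\le\alpha\le8/7$, knowledge of the fading reduces the time from $N^{1/2+o(1)}$ to $N^{o(1)}$.
\end{example}

\begin{example}[Growing dimension]
Take blind receivers, $P=1$ and $\alpha=5/4$. Then $W=M+M^{3/10}N^{1/5}$, and the bounds match up to logarithmic factors. Treating the coordinates one after another would cost about $MN^{1/5}$ slots, while pipelining over short links would cost about $M+N^{1/2}$. For $M=N^{2/7}$, the optimum is about $N^{2/7}$, which is polynomially smaller than both.
\end{example}

\begin{example}[Denser deployments]\label{ex:dense}
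Take blind receivers and Cauchy interference, so that $\alpha=1$ and $\eta=4$. Then $\beta=1$, $V=P^2$ and $W=M+\sqrt N/P$, while a neighbor-based method needs order $\sqrt N/P^{1/4}$ iterations. For $P=\sqrt N$ and fixed $M$, an agent has about $N^{1/4}$ neighbors and such a method needs order $N^{3/8}$ iterations. The optimal time is $N^{o(1)}$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We studied distributed optimization over a wireless channel that generates $\alpha$-stable interference. Under independent fast Rayleigh fading and a peak power constraint, for fixed conditioning and small fixed accuracy, the optimal number of slots is given by~\eqref{eq:W}, up to factors $N^{o(1)}$ and powers of $\log M$. In this model, a bounded nonlinearity confines the effect of independent external noise to constants. The interference produced by the agents is a usable signal, and discarding it can cost a polynomial factor.

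The proofs do not cover slowly varying fading or constraints on total energy, where the exponents may differ. It also remains to find the optimal dependence on $\kappa$ and $\epsilon$, and to decide whether $A_N$ can be made polylogarithmic for all $\beta\ne0$.

\begin{thebibliography}{99}
\small
\bibitem{ACG} N.~Alon, F.~R.~K.~Chung, and R.~L.~Graham, \emph{Routing permutations on graphs via matchings}, SIAM J. Discrete Math., 7 (1994).
\bibitem{ASD} O.~Ayaso, D.~Shah, and M.~A.~Dahleh, \emph{Information theoretic bounds for distributed computation over networks of point-to-point channels}, IEEE Trans. Inform. Theory, 56 (2010).
\bibitem{BJKV} D.~Bajovic, D.~Jakovetic, S.~Kar, and M.~Vukovic, \emph{Tackling heavy-tailed noise in distributed estimation: Asymptotic performance and tradeoffs}, arXiv:2603.20728.
\bibitem{CD} S.~Chatterjee and P.~S.~Dey, \emph{Multiple phase transitions in long-range first-passage percolation on square lattices}, Comm. Pure Appl. Math., 69 (2016).
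\bibitem{CGGK} J.~T.~Cox, A.~Gandolfi, P.~S.~Griffin, and H.~Kesten, \emph{Greedy lattice animals I: Upper bounds}, Ann. Appl. Probab., 3 (1993).
\bibitem{ES} W.~S.~Evans and L.~J.~Schulman, \emph{Signal propagation and noisy circuits}, IEEE Trans. Inform. Theory, 45 (1999).
\bibitem{IV} S.~K.~Iyer and R.~Vaze, \emph{Achieving non-zero information velocity in wireless networks}, arXiv:1501.00381.
\bibitem{JVBSK} D.~Jakovetic, M.~Vukovic, D.~Bajovic, A.~K.~Sahu, and S.~Kar, \emph{Distributed recursive estimation under heavy-tail communication noise}, SIAM J. Control Optim., 61 (2023).
\bibitem{MG} M.~M\'edard and R.~G.~Gallager, \emph{Bandwidth scaling for fading multipath channels}, IEEE Trans. Inform. Theory, 48 (2002).
\bibitem{Mich1} N.~Michelusi, \emph{Non-coherent over-the-air decentralized gradient descent}, arXiv:2211.10777.
\bibitem{Mich2} N.~Michelusi, \emph{Interference-robust non-coherent over-the-air computation for decentralized optimization}, arXiv:2602.12426.
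\bibitem{NBCA} M.~Nokleby, W.~U.~Bajwa, R.~Calderbank, and B.~Aazhang, \emph{Toward resource-optimal consensus over the wireless medium}, arXiv:1208.3251.
\bibitem{OP} O.~Ordentlich and Y.~Polyanskiy, \emph{Strong data processing constant is achieved by binary inputs}, IEEE Trans. Inform. Theory, 68 (2022).
\bibitem{OJTL} A.~\"Ozg\"ur, R.~Johari, D.~Tse, and O.~L\'ev\^eque, \emph{Information theoretic operating regimes of large wireless networks}, arXiv:0804.3271.
\bibitem{OL} A.~\"Ozg\"ur and O.~L\'ev\^eque, \emph{Throughput-delay trade-off for hierarchical cooperation in ad hoc wireless networks}, arXiv:0802.2013.
\bibitem{OLT} A.~\"Ozg\"ur, O.~L\'ev\^eque, and D.~Tse, \emph{Hierarchical cooperation achieves optimal capacity scaling in ad hoc networks}, IEEE Trans. Inform. Theory, 53 (2007).
\bibitem{PW} Y.~Polyanskiy and Y.~Wu, \emph{Strong data-processing inequalities for channels and Bayesian networks}, in Convexity and Concentration, Springer, 2017; arXiv:1508.06025.
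\bibitem{Scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T.~Lee, and L.~Massouli\'e, \emph{Optimal algorithms for smooth and strongly convex distributed optimization in networks}, ICML, 2017.
\bibitem{Tran} M.~C.~Tran, A.~Y.~Guo, C.~L.~Baldwin, A.~Ehrenberg, A.~V.~Gorshkov, and A.~Lucas, \emph{The Lieb-Robinson light cone for power-law interactions}, arXiv:2103.15828.
\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{VJBK} M.~Vukovic, D.~Jakovetic, D.~Bajovic, and S.~Kar, \emph{Distributed gradient methods under heavy-tailed communication noise}, arXiv:2505.24464.
\bibitem{WPS} M.~Z.~Win, P.~C.~Pinto, and L.~A.~Shepp, \emph{A mathematical theory of network interference and its applications}, Proc. IEEE, 97 (2009).
\bibitem{XR} A.~Xu and M.~Raginsky, \emph{Information-theoretic lower bounds for distributed function computation}, IEEE Trans. Inform. Theory, 63 (2017).
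\bibitem{ZL} S.~Zhao and Y.~Liu, \emph{Federated learning with heavy-tailed gradient noise and communication noise: a variance-reduction based algorithm}, arXiv:2606.22466.
\bibitem{ZSL} S.~Zhao, S.~Song, and Y.~Liu, \emph{A variance-reduced aggregation based gradient tracking method for distributed optimization over directed networks}, arXiv:2307.14776.
\end{thebibliography}

\end{document}
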